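# Curvature Lowers the Complexity of Riemannian Bilevel Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how curvature affects the first-order complexity of nonconvex bilevel optimization on Riemannian manifolds with a Polyak–Łojasiewicz (PL) lower level. The existing guarantee deteriorates with curvature. We show that the true worst-case dependence goes the other way. Let $\kappa$ be the condition number, and let the upper- and lower-level manifolds have curvature bounded away from zero by $K_x,K_y\ge0$, with either sign. Put $\kappa_y=\max\{1,\kappa/\sqrt{1+K_y}\}$ and $\kappa_c=\kappa/\sqrt{1+K_x+K_y}$. We find a hypergradient of norm at most $\varepsilon$ with
$$O\big((\kappa_y+\kappa_y^{3/2}\kappa_c+\kappa_y^{3/2}\kappa_c^2)\,\varepsilon^{-2}\big)$$
gradient evaluations. We prove a matching lower bound for deterministic algorithms on spheres and hyperbolic spaces, so all three terms are necessary. The upper bound has no dimension factor, needs no spectral margin, and uses the PL inequality only near the solution set.

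## 1 Introduction

In a bilevel problem, one objective is evaluated at the minimizers of another. We consider
$$\min_{x\in\mathcal M_x}\ f(x,y)+\phi(x)\quad\text{such that}\quad y\in\mathcal M^\star(x):=\arg\min_{y'\in\mathcal M_y}g(x,y'),\tag{1}$$
where $\mathcal M_x,\mathcal M_y$ are Riemannian manifolds, $f,g$ are smooth, and $\phi$ is a regularizer.

Li, Zhang, Jones, Syed, Chang and Han [1] analyzed (1) when $g(x,\cdot)$ satisfies the PL inequality. Their main theorem gives $O(\varepsilon^{-2})$ iterations. (They measure squared norms, so their $\varepsilon$ is our $\varepsilon^2$.) Each iteration assembles and diagonalizes a Hessian of size $d_y=\dim\mathcal M_y$, and a spectral margin is assumed along the trajectory. As in the strongly convex theory [2], the constants increase with curvature.

We ask what the optimal dependence on curvature is. For a curved upper level and a flat lower level, the setting of most experiments in [1], the answer is
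$$\Theta\Big(\Big(\kappa+\frac{\kappa^{5/2}}{\sqrt{1+K_x}}+\frac{\kappa^{7/2}}{1+K_x}\Big)\varepsilon^{-2}\Big).$$
There are transitions at $K_x\asymp\kappa^2$ and $K_x\asymp\kappa^3$, and the exponent of $\kappa$ falls from $7/2$ to $1$. The reason is that curvature restricts which functions can be smooth. In particular, it limits how strongly the two levels can be coupled.

**Our contributions.** **(i)** We give a gradient-only method for arbitrary complete manifolds. It refreshes the lower level at a frequency set by the coupling between the levels (Theorem 6). **(ii)** We show that curvature of either sign lowers its complexity (Theorem 7). **(iii)** We prove that the resulting joint dependence on $\kappa,K_x,K_y,\varepsilon$ is optimal for deterministic algorithms (Theorem 8). Appendix A discusses further related work.

## 2 Preliminary

**Notation.** Both manifolds are complete, connected and finite-dimensional, and $z=(x,y)$ lies in their Riemannian product. We write $\mathcal G$ for gradients and $\Gamma$ for parallel transport, and set
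$$e=\mathcal G_yg,\qquad H=\mathrm{Hess}_y\,g,\qquad B=\mathcal G^2_{yx}g:T_x\mathcal M_x\to T_y\mathcal M_y .$$
The solution graph is $\Sigma=\{(x,y):y\in\mathcal M^\star(x)\}$. Lipschitz continuity of tensor fields is measured along geodesics, after parallel transport. The symbols $O,\lesssim,\asymp$ hide universal constants only.

**Assumption 1 (Regularity).** $f$ is $C^1$ and $g$ is $C^2$. The field $\mathcal Gf$ is $L_f$-Lipschitz, and $H,B$ are $\rho$-Lipschitz. Moreover $\|\mathcal G_yf\|\le C$, $\|H\|\le L$ and $\|B\|\le L_c$. All constants are positive.

**Assumption 2 (Local PL condition).** For some $\mu\in(0,L]$ and $r_0\in(0,\infty]$,
$$\tfrac12\|e(z)\|^2\ge\mu\big(g(z)-\inf g(x,\cdot)\big)\quad\text{whenever }d(z,\Sigma)<r_0 .$$
The initial point satisfies $d(z_0,\Sigma)+2\|e(z_0)\|/\mu<r_0$.

Locality matters: on a compact manifold, only constant functions are globally PL.

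**Assumption 3 (Regularizer and initial gap).** Either $\phi\equiv0$, or, as in [1], $\phi$ is geodesically convex on a geodesically convex, totally normal set $\mathcal U_x$ containing its domain, and the proximal step
$$u(x,w)\in\arg\min_{u\in\mathrm{Exp}_x^{-1}\mathcal U_x}\big\{\langle w,u\rangle+\tfrac1{2\gamma}\|u\|^2+\phi(\mathrm{Exp}_xu)\big\}$$
exists. Every $y\in\mathcal M^\star(x_0)$ within distance $2\|e(z_0)\|/\mu$ of $y_0$ satisfies $f(x_0,y)+\phi(x_0)-\inf_\Sigma(f+\phi)\le\Delta$.

For $\phi\equiv0$ set $u(x,w)=-\gamma w$. The gradient mapping is $\mathcal G(x,w,\gamma)=-u(x,w)/\gamma$.

**Hypergradient.** On $\Sigma$ define $W=\mathcal G_xf-B^*H^\dagger\mathcal G_yf$. Following [1], call the problem *compatible* if $f(x,\cdot)$ has a constant value $F(x)$ on $\mathcal M^\star(x)$ and $\mathcal G_yf\in\operatorname{range}H$ on $\Sigma$. The next lemma collects known consequences of the PL inequality [1, 14, 15] in the local form we need.

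**Lemma 4.** Under Assumptions 1 and 2:

1. If $d(z,\Sigma)+\|e(z)\|/\mu<r_0$, then $d(y,\mathcal M^\star(x))\le\|e(z)\|/\mu$.
2. On $\Sigma$, the spectrum of $H$ lies in $\{0\}\cup[\mu,L]$, and $\operatorname{range}B\subseteq\operatorname{range}H$.
3. For a compatible problem, $\mathcal GF(x)=W(x,y)$ at every $(x,y)\in\Sigma$.

**Curvature constants.** For $K>0$, call a manifold of dimension $d\ge2$ *$K$-curved* if either $\mathrm{Ric}\ge(d-1)K$, or it is simply connected with sectional curvature at most $-K$. Every manifold is $0$-curved by convention.

Let $\mathfrak h(\mathcal M)\in[0,\infty]$ be the least constant for which
$$\sup\|\mathcal G\psi\|\le\mathfrak h\,\mathrm{Lip}(\mathcal G\psi),\qquad \sup\|\mathrm{Hess}\,\psi\|\le\mathfrak h\,\mathrm{Lip}(\mathrm{Hess}\,\psi)$$
hold for all $\psi\in C^{1,1}(\mathcal M)$ and all $\psi\in C^{2,1}(\mathcal M)$, respectively. It is infinite for Euclidean space.

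**Lemma 5.** If $\mathcal M$ is compact, then $\mathfrak h\le\operatorname{diam}\mathcal M$. If $\mathcal M$ is $K$-curved, then $\mathfrak h\le9/\sqrt K$. Writing $\mathfrak h_x,\mathfrak h_y$ for the two manifolds, the Lipschitz conditions of Assumption 1 alone imply
$$\|\mathcal G_yf\|\le L_f\mathfrak h_y,\qquad\|H\|\le\rho\,\mathfrak h_y,\qquad\|B\|\le\rho\min\{\mathfrak h_x,\mathfrak h_y\}.\tag{2}$$

## 3 Methods and Convergence Guarantees

To profit from (2), a method must pay nothing for curvature elsewhere, and its lower-level work must shrink with $\|B\|$. We achieve the first by accelerating only inside single tangent spaces. We achieve the second by refreshing the lower level lazily.

**Polynomial filter.** Let $n=\lceil4\sqrt{L/\mu}\rceil$, let $T_n$ be the Chebyshev polynomial, and define the polynomials
$$p(\lambda)=\frac{L\,(1-T_n(1-2\lambda/L))}{2n^2\lambda},\qquad q(\lambda)=\frac{(1-p(\lambda))^2}{\lambda},\qquad R(\lambda)=1-\lambda q(\lambda).$$
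The operator $q(H)$ roughly inverts the large eigenvalues of $H$ and suppresses those near zero.

**Parameters.** For a small universal constant $c>0$, set
$$b=\frac{L_c}\mu,\quad \Lambda=L_f+\frac{\rho C}\mu,\quad s=\frac{c\,\varepsilon}{(1+b)\Lambda},\quad\sigma=s+\frac sb=\frac{c\,\varepsilon}{b\Lambda},\quad\tau=\frac{\Lambda\sigma}C,\quad\gamma=\frac{2c}{(1+b)^2\Lambda}.$$
The method maintains $v\in T_y\mathcal M_y$. The quantities $e$, $H$ and the residuals
$$w=\mathcal G_xf-B^*v,\qquad r=\mathcal G_yf-Hv$$
always refer to the current $(x,y,v)$.

**Algorithm 1 (Lazy filtered bilevel descent).**

1. While $\|e\|>\mu s$, set $y\leftarrow\mathrm{Exp}_y(-e/L)$.
2. Set $v\leftarrow0$, and apply $v\leftarrow v+q(H)r$ a total of $\lceil\log_4(1/\tau)\rceil$ times.
3. **(Upper-level phase)** Set $\iota\leftarrow0$. Repeat the following $\lfloor(1+b)/b\rfloor$ times, with $u=u(x,w)$:
   - if $\|u\|>\gamma\varepsilon/2$, set $x\leftarrow\mathrm{Exp}_x\big(\gamma\varepsilon u/(2\|u\|)\big)$;
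   - otherwise, if $\|r\|\le\varepsilon/(2b)$, **return** $(x,y,w)$;
   - otherwise, set $\iota\leftarrow1$ and go to line 4.
4. **(Refresh)** Set $\eta\leftarrow-q(H)e-\iota\,sR(H)r/\|r\|$ and $v'\leftarrow(1-250\tau)v+q(H)r$.
5. Set $y\leftarrow\mathrm{Exp}_y\eta$, let $v$ be the transport of $v'$ along this geodesic, and go to line 3.

**Intuition of Algorithm 1.** We call one pass through lines 3–5 an *epoch*. Each upper-level step costs $O(1)$ gradients, while a refresh costs $O(n)$. When $b$ is small, many cheap steps share one refresh. The second term of $\eta$, present only when $\iota=1$, descends along $\mathcal M^\star(x)$. The factor $1-250\tau$ stops $v$ from drifting in the kernel of $H$.

**Finite differences.** Products $Hv$ and $B^*v$ are computed by differencing $\mathcal Gg$ along a geodesic of length $\delta$ in direction $v$, with error at most $\rho\delta\|v\|$. Horner's rule then evaluates $\sum_jc_jH^jv$ with error at most $\sum_j|c_j|((L+\rho\delta)^j-L^j)\|v\|$. All inputs are bounded by the invariants of Appendix B.3, and we divide by $\|r\|$ only when it is $\gtrsim\varepsilon/b$. Hence a sufficiently small $\delta$, depending only on the parameters, ensures errors of at most
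$$\Lambda s\ \text{ in }w\text{ and }r,\qquad\tau\mu s/L\ \text{ in }\eta,\qquad\Lambda s/L\ \text{ in }v'\text{ and in the output of line 2}.\tag{3}$$

### 3.1 Theoretical guarantees

**Theorem 6 (Arbitrary manifolds).** Let Assumptions 1–3 hold and $\varepsilon\le b\min\{C,\Lambda r_0\}$. Algorithm 1 stops after
$$O\Big(\big(1+b(1+b)\sqrt{L/\mu}\big)\frac{\Lambda\Delta}{\varepsilon^2}+\big(1+b\sqrt{L/\mu}\big)\frac C\varepsilon+\frac L\mu\log\Big(2+\frac{L\|e(z_0)\|}{\mu^2s}\Big)\Big)\tag{4}$$
gradient evaluations. A point $\bar y\in\mathcal M^\star(x)$ nearest to $y$ satisfies $d(y,\bar y)\le2s$ and
$$\|\mathcal G(x,w,\gamma)\|\le\frac\varepsilon2,\qquad\|w-W(x,\bar y)\|\le\frac\varepsilon2,\qquad\big\|\mathrm{proj}_{\ker H}\,\mathcal G_yf(x,\bar y)\big\|\le\frac\varepsilon b.\tag{5}$$
In particular, $\|\mathcal GF(x)\|\le\varepsilon$ if the problem is compatible and $\phi\equiv0$.

Without compatibility, (5) is the approximate first-order condition for minimizing $f+\phi$ over $\Sigma$.

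The proof uses Assumptions 1 and 2 only along the initial descent and within distance $O(\sigma)$ of the later iterates. It therefore also applies under the convention of [1] that the hypotheses hold on neighborhoods containing all points and curves used in the analysis.

For the main result, let $\ell$ bound $C,L_f,L,L_c,\rho$, and set $\kappa=\ell/\mu$. This customary normalization fixes the unit of length. Define
$$\kappa_y=\max\Big\{1,\frac\kappa{\sqrt{1+K_y}}\Big\},\qquad\kappa_c=\frac\kappa{\sqrt{1+K_x+K_y}},\qquad\mathsf N=\big(\kappa_y+\kappa_y^{3/2}\kappa_c+\kappa_y^{3/2}\kappa_c^2\big)\frac{\ell\Delta}{\varepsilon^2}.$$

**Theorem 7 (Curvature lowers the complexity).** Let $\mathcal M_x$ be $K_x$-curved and $\mathcal M_y$ be $K_y$-curved, and let Assumptions 1–3 hold. Run Algorithm 1 with $C,L,L_c$ reduced according to (2), keeping $L\ge\mu$. For all sufficiently small $\varepsilon$, it attains (5) with $O(\mathsf N)$ gradient evaluations.

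If $K_y>0$, the three boundedness hypotheses in Assumption 1 may be dropped. The bound then holds with $L_f$ in place of $\ell$, with $\kappa_y=\max\{1,\rho/(\mu\sqrt{K_y})\}$, and with $\kappa_c=\rho/(\mu\sqrt{K_x+K_y})$.

### 3.2 A matching lower bound

A *query* returns $f,g,\mathcal Gf,\mathcal Gg$ at any chosen point. All geometric operations are free.

**Theorem 8 (Optimality).** There are universal constants $c_0,C_0>0$ with the following property. Fix $K_x,K_y\ge0$ and $\ell,\kappa,\Delta>0$ with
$$\kappa_y\ge C_0,\qquad\Delta\le c_0\ell/(1+K_x+K_y).$$
Let $\varepsilon$ be sufficiently small. Let $\mathcal M_x,\mathcal M_y$ be simply connected, of sufficiently large dimension, and of constant curvatures $\pm K_x,\pm K_y$, with any choice of signs.

For every deterministic algorithm making at most $c_0\mathsf N$ queries, there is an instance on which its output satisfies $\|\mathcal GF(x)\|>\varepsilon$. The instance obeys Assumptions 1–3 with $\phi\equiv0$ and $r_0=1/(8\sqrt{1+K_y})$. Its lower-level minimizers are unique, and $z_0\in\Sigma$.

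The condition on $\kappa_y$ is natural: by (2), $\mu\le9\rho/\sqrt{K_y}$ unless $H$ vanishes on $\Sigma$. On two spheres of equal curvature $K\ge1$, the range of $f$ is $O(\ell/K)$, so there the condition on $\Delta$ covers every possible gap up to a constant.

**Complexity comparison.** The table lists the factor multiplying $\varepsilon^{-2}$. Hessian–vector products count as oracle calls.

| Result | Geometry | Lower level | Factor |
|---|---|---|---|
| RHGD-NS [2] | Riemannian | strongly convex | $\widetilde O(\kappa^5\zeta)$, with $\zeta$ increasing in curvature |
| RieBO [3] | Riemannian | strongly convex | $O(\kappa^4)$ |
| Chen–Ji–Zhang [4] | Euclidean | strongly convex | $\widetilde O(\kappa^{7/2})$ and $\Omega(\kappa^{5/2})$ |
| Newton-based GALET [7] (KKT residual) | Euclidean | spectral gap everywhere | $\widetilde O(\kappa^5)$ |
| R-HJFBiO [1] | Riemannian | PL and spectral margin | $d_y^3\kappa^{11}$ or more, increasing in curvature |
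| Theorems 7 and 8 | Riemannian | local PL | $\Theta(\kappa_y+\kappa_y^{3/2}\kappa_c+\kappa_y^{3/2}\kappa_c^2)$ |

The entry for [1] is our own unwinding of its stepsize caps (46). They force $1/\gamma\gtrsim d_y^2\kappa^{11}$ when all regularity constants equal one, and each iteration uses $2d_y+5$ gradients.

**Proof techniques.** The upper bound compares tensors only along individual paths, so no triangle distortion enters. For the lower bound, a hard nonconvex function must be placed inside $g$ while the Hessian of $g$ stays Lipschitz. A standard chain accumulates too large a value at its finest scale for this. We organize the chain as a binary counter, so that large values are carried by slowly varying terms.

## 4 Conclusion

Curvature bounded away from zero lowers the worst-case complexity of PL bilevel optimization. Theorems 7 and 8 give the exact amount, separately for each level.

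**Limitations.** The gain in Theorem 7 needs regularity on the whole manifold, whereas Theorem 6 needs it only locally. The gain concerns the worst case over a function class. The algorithm uses known constants, exact arithmetic, exponential maps and parallel transport. The lower bound covers deterministic algorithms in high dimension and the stated range of $\Delta$. We do not treat stochastic oracles.

## A Related Work

**Beyond lower-level strong convexity.** Euclidean PL problems have been treated with a PL penalty function [5], with a Hessian spectral gap at every point [6, 7], and with nondegenerate minimizers [8]. Our Lagrangian merit function, and the use of one approximate inverse for both $y$ and $v$, follow [6, 7]. Finite-difference probes appear in [1, 8]. The polynomial $p$ is the classical Fejér kernel. Skipping expensive updates is in the spirit of gradient sliding [13].

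**Curvature and complexity.** Negative curvature obstructs acceleration in geodesically convex optimization [10, 11], and those papers also observe that it restricts the function class. In hyperbolic space, the fact that a Lipschitz gradient is bounded appears in [9, Appendix H], with a proof credited to Petrunin. Lemma 5 is a version of this observation for variable curvature, Hessians and cross-derivatives.

**Lower bounds.** We use zero-chains and resisting oracles as in [12]. Nesting quadratic lower-level chains that both amplify and delay the upper-level variable is the idea of [4], whose lower level is quadratic.

## B Proofs

We repeatedly use the Taylor estimate along a geodesic of the product manifold:
$$\big\|\Gamma^{-1}e(\mathrm{Exp}_z(u,\eta))-e(z)-Bu-H\eta\big\|\le\tfrac\rho2(\|u\|+\|\eta\|)^2.\tag{6}$$

### B.1 Proof of Lemma 4

(1) Let $E=g(x,\cdot)-\inf g(x,\cdot)$. While the gradient flow from $y$ stays within $r_0$ of $\Sigma$, the PL inequality gives $-\frac d{dt}\sqrt{2E/\mu}\ge\|e\|$. Its length is thus at most $\sqrt{2E(y)/\mu}\le\|e(z)\|/\mu$. So the flow never leaves that region and converges by completeness. Since $E$ decays exponentially, the limit is a minimizer.

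(2) On $\Sigma$ we have $H\succeq0$. Along an eigenvector with eigenvalue $\lambda$, the PL inequality reads $\lambda^2t^2\ge\mu\lambda t^2+o(t^2)$. Hence $\lambda=0$ or $\lambda\ge\mu$.

For small $u$, part (1) gives $\eta$ with $\|\eta\|\le L_c\|u\|/\mu$ and $\mathrm{Exp}_z(u,\eta)\in\Sigma$. By (6), $Bu+H\eta=o(\|u\|)$. Projecting onto $\ker H$ proves the range inclusion.

(3) Write $\mathcal G_yf=Hv$ with $v=H^\dagger\mathcal G_yf$. With $\eta$ as above,
$$F(\mathrm{Exp}_xu)-F(x)=\langle\mathcal G_xf,u\rangle+\langle v,H\eta\rangle+o(\|u\|)=\langle W,u\rangle+o(\|u\|).\qquad\square$$

### B.2 Proof of Lemma 5

Normalize the relevant Lipschitz constant to one.

*Compact case.* The gradient vanishes at a maximum. The Hessian is negative semidefinite at a maximum and positive semidefinite at a minimum. Transporting from these points gives $\mathfrak h\le\operatorname{diam}\mathcal M$. If $\mathrm{Ric}\ge(d-1)K$, the Bonnet–Myers theorem bounds the diameter by $\pi/\sqrt K$.

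*Negative curvature, gradient bound.* Rescale to $K=1$, and let $G=\|\mathcal G\psi(o)\|$ at a point $o$. Choose orthonormal $u_\pm$ at angle $\pi/4$ to the gradient. Let $m$ be the midpoint of the two points $\mathrm{Exp}_o(2u_\pm)$. At both points $\psi\ge\psi(o)+\sqrt2G-2$, and they are at most $4$ apart. Therefore $\psi(m)\ge\psi(o)+\sqrt2G-4$.

The manifold is CAT$(-1)$. So the hyperbolic comparison triangle has apex angle at least $\pi/2$, and its median has length at least $d(o,m)$. Right-triangle trigonometry gives $\tanh d(o,m)\le1/\sqrt2$, hence $d(o,m)<0.89$. Thus $\psi(m)\le\psi(o)+0.89G+0.4$, and $G\le9$.

*Negative curvature, Hessian bound.* For $\psi\in C^{2,1}$, the Ricci identity
$$\mathrm{Riem}(u,u')\mathcal G\psi=(\nabla_u\mathrm{Hess}\,\psi)u'-(\nabla_{u'}\mathrm{Hess}\,\psi)u$$
holds almost everywhere. Take $u,u'$ orthonormal with $u'$ parallel to $\mathcal G\psi$. This gives $\|\mathcal G\psi\|\le2$, everywhere by continuity. Taylor expansion along a geodesic of length $t$ gives $t\|\mathrm{Hess}\,\psi\|\le4+t^2/2$. With $t=\sqrt8$ we obtain $\|\mathrm{Hess}\,\psi\|\le\sqrt8$.

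*Proof of (2).* The first two bounds apply the definition of $\mathfrak h_y$ to $f(x,\cdot)$ and $g(x,\cdot)$. For unit vectors $u,\eta$, the functions $y\mapsto\langle\mathcal G_xg(x,y),u\rangle$ and $x\mapsto\langle\mathcal G_yg(x,y),\eta\rangle$ have the $\rho$-Lipschitz gradients $Bu$ and $B^*\eta$. This gives the third bound. $\square$

### B.3 Proofs of Theorems 6 and 7

Constants in $O(\cdot)$ do not depend on $c$, which is chosen last. The restriction on $\varepsilon$ gives
$$s\le\sigma\le cr_0,\qquad\rho\sigma/\mu\le\tau\le c.$$

**Step 1: the filter.** We have $p(L\sin^2\vartheta)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. Hence $0\le p\le\min\{1,L/(n^2\lambda)\}$ on $(0,L]$, all roots of $p$ are positive, $p(0)=1$, and $p'(0)=-(n^2-1)/(3L)$.

Factoring $p$ over its roots gives $|1-p(\lambda)|\le\exp(n^2|\lambda|/(3L))-1$. Since $16/\mu\le n^2/L\le25/\mu$, we get $|1-p|\le\min\{1,25|\lambda|/\mu\}$ on $[-\mu/25,L]$. On that interval, therefore,
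$$0\le\lambda q\le1,\qquad|q|\le625|\lambda|/\mu^2,\qquad|\lambda R|\le\mu/8.\tag{7}$$
The last bound uses $R=p(2-p)\le2p$ for $\lambda>0$. For $\lambda\ge\mu/2$ it follows that $0\le R\le1/4$ and $0\le q\le2/\mu$.

**Step 2: estimates near $\Sigma$.** Call $z$ *close* if $d(y,\mathcal M^\star(x))\le2s$. At a close point, Lemma 4 and Weyl's inequality put the spectrum of $H$ in $[-2\rho s,2\rho s]\cup[\mu-2\rho s,L]$. Let $\Pi$ be the spectral projector for the second interval. Applying (6) toward a nearest minimizer gives
$$\|(I-\Pi)e\|=O(\rho s^2)=O(\tau\mu s).\tag{8}$$
If $\|v\|\le32C/\mu$ and $\|\Pi r\|=O(\Lambda\sigma)$, then splitting by $\Pi$ shows
$$\|r\|,\ \|Hv\|\le(1+O(\tau))C\le2C.$$

Now transport such a $v$ along a broken geodesic of length $l$ to another close point, whose quantities we mark with $+$. Each of $w,r$ changes by at most $(L_f+\rho\|v\|)l\le32\Lambda l$. The Davis–Kahan theorem [16] bounds $\|\Pi^+(I-\Pi)\|$ by $\|H^+-H\|$ divided by the gap between the upper spectrum of $H^+$ and the lower spectrum of $H$. This ratio is at most $2\rho l/\mu$. Hence
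$$\|\Pi^+r^+\|\le\|\Pi r\|+36\Lambda l.\tag{9}$$

We will show that every epoch starts at a close point with
$$\|e\|\le\mu s,\qquad\|\Pi r\|\le2000\Lambda\sigma,\qquad\|v\|\le32C/\mu.\tag{10}$$

**Step 3: initialization.** With $E$ as in B.1, a step of line 1 gives $E^+\le E-\|e\|^2/(2L)$. By the PL inequality, its length $\|e\|/L$ is at most $2(\sqrt{2E/\mu}-\sqrt{2E^+/\mu})$.

If continued forever, the descent would thus have length at most $2\|e(z_0)\|/\mu$. It would stay in the PL region and converge to a minimizer. Since $E^+\le(1-\mu/L)E$ and $\|e\|^2\le2LE$, line 1 costs the last term of (4). When it stops, the remaining length is at most $2s$. So the point is close, and its nearest minimizers are covered by Assumption 3.

With exact products, $j$ steps of line 2 give $r=R(H)^j\mathcal G_yf$ and $v=\sum_{i<j}q(H)R(H)^i\mathcal G_yf$. For $j=\lceil\log_4(1/\tau)\rceil$ we get $\|\Pi r\|\le\tau C=\Lambda\sigma$. The polynomial defining $v$ equals $(1-R^j)/\lambda\le2/\mu$ on the upper spectrum. On the lower spectrum its absolute value is at most $1250j\tau/\mu\le2/\mu$. So (10) holds, with room for the error in (3).

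**Step 4: an epoch preserves (10).** Each upper-level step has length $\gamma\varepsilon/2=s/(1+b)$, so the whole phase has length at most $s/b$. Throughout it, $\|e\|\le\mu s+L_cs/b=2\mu s$. By Lemma 4 the points remain close, and (9) gives $\|\Pi r\|\le2036\Lambda\sigma$.

At the refresh, $\|q(H)\|\le2/\mu$, so $\|\eta\|\le6s$. By (3), (6), (7) and (8),
$$\|e^+\|\le\|R(H)e\|+s\|HR(H)\|+O(\tau\mu s)\le\big(\tfrac12+\tfrac18+O(\tau)\big)\mu s\le\mu s.$$
The new point is close by Lemma 4. Splitting by $\Pi$ gives
$$\|q(H)r\|\le\frac2\mu\,2036\Lambda\sigma+\frac{1250\rho s}{\mu^2}\,2C\le6572\,\frac{\Lambda\sigma}\mu.\tag{11}$$
The factor $1-250\tau$ lowers the bound on $\|v\|$ by $8000\Lambda\sigma/\mu$. Therefore $\|v'\|\le32C/\mu$.

Before $y$ moves, the residual of $v'$ is $R(H)r+250\tau Hv$, up to an error $\Lambda s$. Its $\Pi$-component is at most $(509+500+1)\Lambda\sigma$. By (9), moving $y$ adds at most $216\Lambda\sigma$. This restores (10).

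**Step 5: descent.** Let $V=f+\phi-\langle v,e\rangle$. When $v$ is transported in parallel, the smooth part of $V$ has gradient $(w,r)$.

Consider an upper-level step, of length $l=\gamma\varepsilon/2<\|u\|$. Comparison with $u=0$ in the proximal problem gives
$$\langle w,u\rangle+\phi(\mathrm{Exp}_xu)-\phi(x)\le-\|u\|^2/(2\gamma).$$
By convexity of $\phi$, the same expression at the shortened step is at most $-l\|u\|/(2\gamma)\le-\varepsilon l/4$. The Taylor remainder and the error in $w$ total $O(\Lambda sl)=O(c\varepsilon l)$. So $V$ falls by at least $\varepsilon l/8$. A complete phase has at least $(1+b)/(2b)$ steps, and thus lowers $V$ by at least $\varepsilon s/(16b)$.

At a refresh, (11) gives $\|v'-v\|=O(\Lambda\sigma/\mu)$ and
$$|\langle r,q(H)e\rangle|=|\langle q(H)r,e\rangle|=O(\Lambda\sigma s).$$
Also $\|r-R(H)r\|\le\|\Pi r\|+2\rho s\|q(H)r\|=O(\Lambda\sigma)$. Hence the refresh changes $V$ by at most
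$$\langle r,\eta\rangle+O(\Lambda\sigma s)\le-\iota s\|r\|+O(c\,\varepsilon s/b).$$
If the phase was cut short, then $\iota=1$ and $\|r\|\ge\varepsilon/(4b)$. In both cases a nonterminal epoch lowers $V$ by at least $\varepsilon s/(32b)$.

Under (10), $V$ is within $O(Cs)$ of the value of $f+\phi$ at a nearest minimizer. The number of epochs is therefore
$$O\big(b(1+b)\Lambda\Delta/\varepsilon^2+bC/\varepsilon\big).$$
Each costs $O((1+b)/b+\sqrt{L/\mu})$ gradients. Line 2 costs $O(\sqrt{L/\mu}\log(1/\tau))$, which the second term of (4) absorbs. This proves (4).

**Step 6: the output.** The first bound in (5) is the stopping test. Transport $v$ to $\bar y$, and mark quantities there with bars. Since $\operatorname{range}\bar B\subseteq\operatorname{range}\bar H$,
$$W(x,\bar y)-\bar w=-\bar B^*\bar H^\dagger\bar r .$$
By (9), this has norm at most $b\|\bar\Pi\bar r\|=O(c\varepsilon)$. Moreover $\|\bar w-w\|=O(\Lambda s)=O(c\varepsilon)$. Finally, the kernel component of $\mathcal G_yf(x,\bar y)$ equals that of $\bar r$, and $\|\bar r\|\le\varepsilon/(2b)+O(\Lambda s)\le\varepsilon/b$. This proves Theorem 6. $\square$

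**Proof of Theorem 7.** We have $\min\{1,9/\sqrt K\}\le10/\sqrt{1+K}$. By Lemma 5, the reduced constants satisfy $L/\mu\lesssim\kappa_y$, $b\lesssim\kappa_c$ and $\Lambda\lesssim\ell\kappa_y$. The first term of (4) is then $O(\mathsf N)$, and the others are $o(\varepsilon^{-2})$. For the last assertion, take $C,L,L_c$ from (2) alone. $\square$

### B.4 A multiscale chain

The remaining two subsections use their own local notation.

Let $S(t)=140\int_0^tu^3(1-u)^3du$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put $a=\sin^2(\pi S/2)$. Then $a$ is $C^3$, $a(1/2)=1/2$, and $a'>0$ on $(0,1)$. From $S'\ge\min\{S,1-S\}$ we get $a'\ge\min\{a,1-a\}$. Write $t_-=\max\{-t,0\}$ coordinatewise.

**The forest.** Fix integers $M\ge1$, $J\ge3$ and $0\le m_0\le J/3$. Take $M$ complete binary trees of height $J$, with leaves at level $0$. Number the $N=M(2^{J+1}-1)$ nodes in post-order, one tree after another.

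Either no node is *marked*, or the marked nodes are all the first children at level $m_0$. The successor of a marked node is a leaf.

**Scales.** Set $\delta_m=\bar\delta_m=2^{2m/3}$ and $E_m=2^{23m/24}$, with the exceptions
$$\bar\delta_{m_0}=2^{m_0},\qquad E_m=2^m\ \text{ for }m\in\{m_0,m_0+1\}.$$
Let $U_0=2E_0$, $D_m=U_{m-1}+E_m$ and $U_m=2D_m+2E_m$. Since $\sum_mE_m2^{-m}\lesssim1$, we have $U_m,D_m\lesssim2^m$. Also $\sum_m\bar\delta_m/E_{m+1}\lesssim1$.

**Elementary factors.** The variables are $t,\tilde t\in\mathbb R^N$. For a node $v$ at level $m$, let $z_v$ be the $\ell_4$ norm of $t_-$ on the subtree of $v$, divided by $\delta_m$. Define
$$a_v=a\Big(\frac{t_v}{\bar\delta_m}\Big),\qquad p_v=a\Big(\frac12+\frac{t_v}{4\bar\delta_m}\Big),\qquad n_v=1-a\Big(\frac{2z_v-1}4\Big).$$
If $v-1$ is marked, we multiply $p_v$ by the further factor $a(\tilde t_{v-1}/2^{m_0})$. The factor $a_v$ records that $v$ is finished, $p_v$ pushes $t_v$ forward, and $n_v$ penalizes negative coordinates.

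**The function.** For a leaf set $h_v=E_0(p_v+n_v)$. For a node at level $m\ge1$ with children $v',v''$, set
$$h_v=(1-a_{v'})h_{v'}+a_{v'}(1-a_{v''})(D_m+h_{v''})+a_{v'}a_{v''}(2D_m+E_mp_v)+E_mn_v.\tag{12}$$
By induction, $0\le h_v\le U_m$.

For a root $v$, let $\hat\pi_v$ be the product of the factors $a$ of all earlier roots. For every node put $\pi_v=\hat\pi_v(1-a_v)$, and for its children put $\hat\pi_{v'}=\pi_v$ and $\hat\pi_{v''}=\pi_va_{v'}$. Define
$$P=\sum_{v\text{ root}}\pi_vh_v+P_{\rm top},\qquad P_{\rm top}=D_{J+1}\sum_{v\text{ root}}\Big(a_v+a\Big(\frac{t_v}{2\delta_J}\Big)\Big)-\frac{\|t_-\|^2}{\delta_J}.$$
Then $-\|t_-\|^2/\delta_J\le P\lesssim N$. Unrolling (12) gives
$$P=\sum_{m=0}^J\Psi_m+P_{\rm top},\qquad\Psi_m=\sum_{v\text{ at level }m}\pi_vh_v^\circ,$$
where $h_v^\circ$ is $h_v$ with $h_{v'},h_{v''}$ replaced by zero.

**Lemma 9.**

1. In the variables $(t,2^{-m_0}\tilde t)$, we have $\|D^j\Psi_m\|\lesssim2^m\delta_m^{-j}$ for $0\le j\le3$.
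2. For each $\Psi_m$ and for $P_{\rm top}$, the derivative in $\tilde t_v$ vanishes if $\tilde t_v=0$. The derivative in $t_v$ vanishes if $t_v=t_{v-1}=0$, or if $v-1$ is marked and $t_v=\tilde t_{v-1}=0$.
3. Let $\bar P(t)=P(t,t)$. Then $\partial_v\bar P\ge0$, with equality if $v$ is at level $m$ and $t_v\ge2\bar\delta_m$. If $t_N=0$, then $\|\nabla\bar P(t)\|\gtrsim1$.

*Proof.* (1) The first three derivatives of $\|t_-\|_4^4$ have dimension-free bounds on $\{\|t_-\|_4\le5/2\}$. Hence $\|D^jh_v^\circ\|\lesssim2^m\delta_m^{-j}$. By the Leibniz rule and polarization, it suffices to show that for unit $u$,
$$\sum_{v\text{ at level }m}\big|D^j\pi_v[u,\dots,u]\big|\lesssim\delta_m^{-j}.\tag{13}$$

Write $a_v=\sin^2\vartheta_v$ with $\vartheta_v=\frac\pi2S(t_v/\bar\delta)$, where $\bar\delta$ is the scale of $v$. Let $\Xi=\bigotimes_v(\cos\vartheta_v,\sin\vartheta_v)$, over all nodes at levels at least $m$. The squared entries of $\Xi$ form the law of independent bits with means $a_v$. The weights $\pi_v$ at level $m$ are probabilities of disjoint events. Thus $\pi_v=\|\Pi_v\Xi\|^2$ for mutually orthogonal coordinate projectors $\Pi_v$.

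We have $\langle\Xi(\vartheta),\Xi(\vartheta')\rangle=\prod_v\cos(\vartheta_v-\vartheta'_v)$, the characteristic function of independent random signs $\epsilon_v$. Differentiating in both arguments gives, for $j\le3$,
$$\|D^j_\vartheta\Xi[w,\dots,w]\|^2=\mathbb E\Big(\sum_v\epsilon_vw_v\Big)^{2j}\le15\|w\|^{2j}.$$
The coordinatewise map $t\mapsto\vartheta$ has $j$-th derivative $O(\delta_m^{-j})$ for $1\le j\le3$. So $\|D_t^j\Xi\|\lesssim\delta_m^{-j}$. The Leibniz rule and Cauchy–Schwarz over $v$ give (13).

(2) We have $a(0)=a'(0)=0$, which proves the first claim. At $t_v=0$, only $p_v$ has a nonzero derivative in $t_v$. In post-order, the coefficient of $p_v$ contains the factor $a_{v-1}$. If $v-1$ is marked, $p_v$ itself contains $a(\tilde t_{v-1}/2^{m_0})$.

(3) Every elementary factor is nondecreasing in each coordinate. Regard $P$ as a function of these factors. Its derivatives in $p_v$ and $n_v$ are nonnegative. For $v$ at level $m$, the identity $D_{m+1}-U_m=E_{m+1}$ gives $\partial P/\partial a_v\ge\hat\pi_vE_{m+1}$, for roots as well.

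Thus all contributions to $\nabla\bar P$ are coordinatewise nonnegative and cannot cancel. In coordinate $v$ they all vanish once $t_v\ge2\bar\delta_m$. Writing $G=\|\nabla\bar P(t)\|$, we also obtain
$$\hat\pi_v\min\{a_v,1-a_v\}\le G\,\bar\delta_m/E_{m+1}.\tag{14}$$

Suppose that $t_N=0$ and that $G$ is below a small universal constant. No root has $t_v/\delta_J\in[1/2,1]$, because $D_{J+1}a(t_v/(2\delta_J))$ has slope $\gtrsim1$ there. So the first root with $a_v\le1/2$, which exists because $t_N=0$, has $\hat\pi_v=1$.

Descend from that root, always moving to the first child with $a\le1/2$. Stop when there is none, at a node $v$ of level $m$. The weight lost at each stage is at most the sum of the left sides of (14) over the two children. Summing over levels, the coefficient of $E_mp_v$ in $P$ is at least $1-O(G)\ge1/2$. Consequently $v$ and all its ancestors have $\pi\ge1/2$. Any further factor in $p_v$ equals $a_{v-1}$, and is also at least $1/2$.

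We have $t_v\le\bar\delta_m/2$. If $t_v\ge-\bar\delta_m$, then $p_v$ contributes a slope $\gtrsim E_m/\bar\delta_m\ge1$, a contradiction. Otherwise $z_v>1$. Passing to a parent reduces $z$ by at most a factor $2$, so one of two cases occurs.

- Some node $i$, equal to $v$ or an ancestor at level $m'$, has $z_i\in[1,2]$. The gradient of the $\ell_4$ norm on $\mathbb R^d$ has Euclidean norm at least $d^{-1/4}$. So $n_i$ contributes a vector of norm $\gtrsim E_{m'}\delta_{m'}^{-1}2^{-m'/4}\ge1$.
- The root has $z>2$. Then the last term of $P_{\rm top}$ contributes a vector of norm at least $4$.

Both cases contradict the smallness of $G$. $\square$

### B.5 Proof of Theorem 8

**Step 1: normalization.** Let $h=(1+K_y)^{-1/2}$ and $\beta=h^{-1}(1+K_x+K_y)^{-1/2}\le1$. Divide all distances by $h$. The curvatures of $\mathcal M_y$ and $\mathcal M_x$ are then at most $1$ and $\beta^{-2}$ in absolute value.

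In these units, let $\nu\le1/14$ and $b=\beta/\nu$, and let $\Delta$ be at most a small multiple of $\beta^2$. We construct an instance with regularity constants at most a universal $A_0$, PL constant $\nu/4$ and radius $r_0=1/8$. It will require
$$\gtrsim\nu^{-1}\big(1+b(1+b)\nu^{-1/2}\big)\Delta/\varepsilon^2\tag{15}$$
queries.

This suffices. Return to the original metric and multiply $f$ by $\ell h^2/A_0$ and $g$ by $\ell h^3/A_0$. All regularity constants are then at most $\ell$. The choice $\nu=4A_0/(\kappa h)\asymp1/\kappa_y$ makes the PL constant $\ell/\kappa$ and gives $b\asymp\kappa_c$. The normalized gap and accuracy are $A_0\Delta/(\ell h^2)$ and $A_0\varepsilon/(\ell h)$, so (15) becomes $\gtrsim\mathsf N$.

**Step 2: coordinates and parameters.** Use normal coordinates $(\xi_0,\xi)$ on a unit ball of $\mathcal M_y$, with $\xi_0$ scalar. Use normal coordinates $x$ on the ball of radius $\beta$ about $o\in\mathcal M_x$. If $\mathcal M_x$ is a sphere, also use the antipodal ball, giving each of its points the coordinates of its antipode.

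For curvature in $[-1,1]$, the metric in normal coordinates has the form $\varphi_1(\|u\|^2)I+\varphi_2(\|u\|^2)uu^\top$, with smooth $\varphi_i$ independent of the dimension. On the unit ball it is within a factor $2$ of the Euclidean metric. Its Christoffel tensor and the derivatives of that tensor have universal operator-norm bounds. After rescaling $\mathcal M_x$, it follows that coordinate bounds $\|D^j\psi\|\lesssim Al^{-j}$, $j\le3$, imply the same covariant bounds. This holds for $l\lesssim1$ on $\mathcal M_y$ and for $l\lesssim\beta$ on $\mathcal M_x$.

Let $J=3\lceil\log_2(1/\nu)\rceil$, so that $2^{-J/3}\asymp\nu$. If $b\ge\nu$, use marked nodes with $m_0=\max\{0,\lceil\log_2(1/b)\rceil\}$. Otherwise take $m_0=0$ and no marks. Set
$$\lambda=\frac{C_1\nu\varepsilon}{\max\{1,b\}},\qquad\lambda_x=\frac\lambda{\max\{1,b\}},\qquad M=\Big\lfloor\frac{c_1\nu\Delta}{\lambda^22^J}\Big\rfloor,\qquad R=20\sqrt M\,\delta_J,$$
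with $C_1$ large and $c_1$ small. For small $\varepsilon$ we have $N\asymp\nu\Delta/\lambda^2$ and $\lambda R\asymp\sqrt\Delta$. By the restriction on $\Delta$, we may assume $3\lambda R\le\beta/8$.

Let $k=\lfloor(14\nu)^{-1/2}\rfloor$. Let $\mathsf L$ be the Laplacian of the path on $3k$ vertices, and put $A=\nu I+\mathsf L$. Let $u$ and $\tilde u$ be the normalized indicators of the first and last $k$ vertices.

The nonzero eigenvalues of $\mathsf L$ are at least $4/(3k)^2\ge6\nu$. So $A^{-1}$ is within $1/(6\nu)$ of $\nu^{-1}$ times the projector onto constants. Consequently
$$\alpha=\langle u,A^{-1}u\rangle,\qquad\tilde\alpha=\langle\tilde u,A^{-1}u\rangle,\qquad\hat\alpha=\|A^{-1}u\|$$
all lie in $[1/(6\nu),1/\nu]$.

Split the first $3kN$ coordinates of $\xi$ into blocks $\xi^1,\dots,\xi^N$. Define $\tilde t_i=\langle\tilde u,\xi^i\rangle/(\beta\tilde\alpha\lambda_x)$, and
$$(t_i,\varrho)=\begin{cases}\Big(\dfrac{\langle u,\xi^i\rangle}{\beta\alpha\lambda_x},\ \dfrac{\|\xi\|}{\beta\hat\alpha\lambda_x}\Big),&b\ge1,\\[3mm]\Big(\dfrac{x_i}{\lambda_x},\ \dfrac{\|(x_1,\dots,x_N)\|}{\lambda_x}\Big),&b<1.\end{cases}$$
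The maps $t$ and $\varrho$ are $O(1/\lambda)$-Lipschitz, and $\|t\|\le6\varrho$. When there are marks, $2^{-m_0}\tilde t$ is also $O(1/\lambda)$-Lipschitz.

**Step 3: the instance.** Let $\chi(u)=1-a(u-1)$, which equals $1$ for $u\le1$ and $0$ for $u\ge2$. Define
$$\varsigma=\pm\chi(8\|x\|/\beta),\qquad\theta_i=\chi(4\|x\|/\beta)\,x_i,\qquad Z=\varsigma\,\chi(\varrho/R-1).$$
The minus sign applies on the antipodal ball, and all three functions vanish outside the coordinate balls. Put $\psi_m=-\lambda^2Z\,\Psi_m(t,\tilde t)$ and $\psi=\sum_m\psi_m$. Set
$$g_0=\frac\nu2\|\xi\|^2+\sum_{i=1}^N\Big(\frac12\langle\xi^i,\mathsf L\xi^i\rangle-\beta\theta_i\langle u,\xi^i\rangle\Big)+16\big(\|\xi\|-\tfrac14\big)_+^4,$$
$$\hat g=g_0+\frac\nu2\xi_0^2-\sum_{m=0}^J\xi_0\,\chi\Big(\frac{|\xi_0|}{\lambda\delta_m}\Big)\psi_m+\frac{\psi^2}{2\nu}.$$

Let $Q$ be the function of $d(o,x)$ that vanishes at $o$ and has slope
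$$\frac{\lambda^2}{\nu\lambda_x}\,a\Big(\frac{\bar d}{R\lambda_x}-1\Big).$$
Here $\bar d$ is the distance to $o$ or, on a sphere, to the nearer of $o$ and its antipode. Note that $\lambda^2/(\nu\lambda_x)=C_1\varepsilon$.

With $\zeta=\chi(4\|(\xi_0,\xi)\|-2)$, extended by zero, define on the whole product manifold
$$g=\zeta\hat g+1-\zeta,\qquad f=\zeta\Big(\xi_0-\frac{\lambda^2}\nu Z\,\big(P_{\rm top}(t)+9R^2/\delta_J\big)\Big)+Q.$$

**Step 4: regularity.** We have $\|D^jZ\|\lesssim(\lambda R)^{-j}$. Lemma 9(1) therefore gives $\|D^j\psi_m\|\lesssim\lambda^22^m(\lambda\delta_m)^{-j}$. The $m$-th summand in $\hat g$ thus has $j$-th derivative
$$O\big(\lambda^22^m(\lambda\delta_m)^{1-j}\big).$$
For $j=3$ this is $O(2^{-m/3})$, which is summable. For $j\le2$ the sum tends to zero with $\varepsilon$, uniformly in $M$. So do the derivatives of $\psi^2/(2\nu)$ up to order three.

On the unit ball, the remaining terms have bounded derivatives up to order three, provided at most two derivatives are taken in $x$. Here we use $\|D^j(\beta\theta)\|\lesssim\beta^{2-j}$. Hence $H$ and $B$ are bounded and Lipschitz with universal constants.

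On $\{\|t\|\le18R\}$, the function $P_{\rm top}+9R^2/\delta_J$ has value $O(\nu R^2)$, gradient $O(\nu R)$, and an $O(\nu)$-Lipschitz gradient. So its term in $f$ has a bounded, $O(1)$-Lipschitz gradient. The Hessian of $Q$ is $O(\varepsilon/(R\lambda_x))$, which tends to zero with $\varepsilon$. This verifies Assumption 1.

**Step 5: the lower-level solution.** For small $\varepsilon$, Step 4 shows that $\hat g(x,\cdot)$ is $\nu/2$-strongly convex in coordinates and that $|\psi|/\nu<\lambda$. Where $|\xi_0|<\lambda$,
$$\hat g=g_0+\frac{(\nu\xi_0-\psi)^2}{2\nu}.$$
So the minimizer of $\hat g$ is given by $\xi^\star=\arg\min g_0$ and $\xi_0^\star=\psi(x,\xi^\star)/\nu$.

The quartic term has slope $1>\|\beta\theta\|$ at radius $1/2$, so $\|\xi^\star\|<1/2$. Since $\min\hat g\le\hat g(x,0)<1$, this point is also the unique global minimizer of $g(x,\cdot)$. On the ball of radius $3/4$ we have $g=\hat g$, so the Riemannian PL inequality holds there with constant $\nu/4$. This gives $r_0=1/8$.

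Without the quartic term, the minimizer would have blocks $\beta\theta_iA^{-1}u$. The two minimizers agree whenever either has norm at most $1/4$. This covers the support of $Z$, because $3\lambda R<1/4$.

Write $\omega=x/\lambda_x$, and from now on let $t=(\omega_1,\dots,\omega_N)$. On that support, both feature vectors equal $t$ at the solution, and $\varrho=\|t\|$. Therefore
$$F=-\frac{\lambda^2}\nu\,\varsigma\,\chi(\|t\|/R-1)\big(\bar P(t)+9R^2/\delta_J\big)+Q.\tag{16}$$
The last bracket is nonnegative and $O(N)$ for $\|t\|\le3R$. Hence $F(o)-\inf F\lesssim\lambda^2N/\nu$, which is at most $\Delta$ for small $c_1$. We start at $x_0=o$ and its lower-level minimizer, which has $\xi=0$.

**Step 6: no stationary point has $x_N=0$.** Outside the balls $\|x\|\le\beta/4$, we have $F=Q$, with slope $C_1\varepsilon$. On the antipodal ball, $F$ is a constant minus its expression on the first ball. It therefore suffices to treat the first ball.

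There, (16) gives
$$X:=\frac\nu{\lambda^2}\nabla_\omega F=-\varsigma\chi\,\nabla\bar P+Y,\qquad Y=c't+c''\omega,$$
where vectors in $\mathbb R^N$ are padded with zeros and $c',c''\ge0$. Moreover $c'=0$ unless $\|t\|\ge R$, and $c''=0$ unless $\|\omega\|\ge R$.

Let $I$ be the set of nodes $v$ with $0\le t_v\le2\bar\delta_m$, where $m$ is the level of $v$. Since $m_0\le J/3$,
$$\|t_I\|^2\le4M\sum_{m=0}^J2^{J-m}\bar\delta_m^2\le24M\delta_J^2\le(R/4)^2.$$
Thus $\|Y_I\|\le(c'\|t\|+c''\|\omega\|)/4\le\|Y\|/2$. By Lemma 9(3), outside $I$ the two summands of $X$ never have opposite signs. Hence $\|X\|\ge\|Y\|/2$.

If $\|\omega\|\ge2R$, the term $Q$ gives $\|Y\|\ge1$. Otherwise $\varsigma\chi=1$, and Lemma 9(3) gives
$$3\|X\|\ge\|X\|+\|Y\|\ge\|\nabla\bar P\|\gtrsim1.$$
In all cases $\|\mathcal GF\|\gtrsim C_1\varepsilon$, which exceeds $\varepsilon$ for large $C_1$.

**Step 7: the resisting oracle.** Arrange the coordinates $x_i,\xi^i$ in groups, ordered by $i$.

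- An unmarked node contributes the single group $\{x_i,\xi^i\}$.
- A marked node contributes $k+2$ groups: first $x_i$ with the first $k$ entries of $\xi^i$, then the middle $k$ entries one at a time, then the last $k$ entries.

Regard $f,g$ as functions of these coordinates and of $d(o,x)$, $\|\xi\|$ and $\xi_0$. If all groups from the $j$-th onward vanish, then all partial derivatives in groups after the $j$-th vanish. For $g_0$ this holds because $\mathsf L$ is tridiagonal. For the other terms it follows from Lemma 9(2) and the radial form of the cutoffs.

Now replace the grouped coordinates by inner products with orthonormal vectors in the two coordinate spaces. Rotations about the base points are isometries, so Steps 4–6 are unaffected, and so is the starting point. After seeing query $j$, choose the vectors of group $j$ orthogonal to all earlier vectors and to the coordinates of queries $1,\dots,j$. Dimensions of order $kN$ suffice.

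The answer to query $j$ depends only on the first $j$ groups, so all answers are consistent with the final instance. Treat the output as one more query. If the algorithm makes fewer queries than there are groups, its output has $x_N=0$ or lies outside the coordinate balls. By Step 6 it is not $\varepsilon$-stationary.

The number of groups is $\asymp N(1+\min\{1,b\}\nu^{-1/2})$, including when $b<\nu$. Since $N\asymp\max\{1,b\}^2\Delta/(\nu\varepsilon^2)$, this proves (15). $\square$
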